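\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\aff}{aff}

\title[Stratified Space Learning from Sparse Samples]{Stratified Space Learning from Sparse Samples: Randomly Embedded Graphs and Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a linearly embedded graph can be learnt from one unlabelled noisy point per edge. Let the graph have $m$ vertices, minimum degree at least four, and a bounded ratio of maximum to minimum degree. Place its vertices independently and uniformly in the unit cube of $\R^n$, with $n\geq3$ fixed. Draw one uniform point on each edge, and let an adversary move each point by at most $\eps\leq m^{-C}$. With high probability, every graph in the cube with at most $m$ vertices that passes within $\eps$ of these points contains the true abstract graph, with its vertices correct to within $m^{O(1)}\eps$. In $\R^3$ the degree four cannot be lowered. We prove the corresponding theorem for pure $d$-dimensional complexes in $\R^n$, $n\geq2d+1$, under degree and codegree conditions. For vertex densities bounded by $\varphi$, the error grows by a further factor $\varphi^{O(\log m)}$, and an example shows that such a factor is necessary. The general algorithm takes exponential time. For arbitrary graphs in the same random model, we give a polynomial-time algorithm that recovers all but $O(m^{4/3+\alpha})$ edges, for any fixed $\alpha>0$.
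\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Stratified space learning seeks to recover, from a point cloud, the pieces of a singular space, the way they are glued, and their positions. The usual starting point is that the cloud resembles the space in a small ball around each point. This is expensive, because every stratum must be sampled many times. We ask how much can be learnt when each stratum has been seen only once.

Bokor, Turner and Williams \cite{BTW} recover a linearly embedded graph from a sample within Hausdorff distance $\eps$ of it, under conditions on lengths and angles. Bokor Bleile \cite{BB} extends this to $2$-complexes, and Aanjaneya et al.\ \cite{ACC} treat metric graphs. All three need dense samples. Lo and Khoo \cite{LK} replace local geometry by moments for polygonal curves in high dimension. This tolerates large Gaussian noise, but estimating the moments again requires many points on each edge.

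The nearest results on uniqueness come from dictionary learning, where vertices are called atoms and faces are called supports. Hillar and Sommer \cite{HS} prove uniqueness from more points on each face than are needed to span it. Garfinkle and Hillar \cite{GH} prove stability under noise, using a number of points per face that grows with the number of vertices, and they ask how many samples are necessary. Algorithms for incoherent dictionaries, such as \cite{AGM}, need the ambient dimension to grow with the number of vertices. Sitharam, Tarifi and Wang \cite{STW} consider few points per face and study local uniqueness through rigidity theory. Their points are exact, and the face of each point is given. Unknown labels have been treated in another rigidity problem, that of exact edge lengths, by Gortler, Theran and Thurston \cite{GTT}.

Here the points are noisy, their faces are unknown, the ambient dimension is fixed, and a face may carry a single point. Fix $d\geq1$ and $n\geq2d+1$, and write $Q=[0,1]^n$ and $[m]=\{1,\dots,m\}$.

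\begin{definition}[Pattern]
A \emph{pattern} is a list $S_1,\dots,S_N$ of $(d+1)$-element subsets of $[m]$. We call an index $j$ a \emph{sample}, and say that it \emph{contains} the vertices in $S_j$. The \emph{degree} of a vertex is the number of samples containing it. The pattern has \emph{codegree at most $q$} if any two vertices lie together in at most $q$ samples.
\end{definition}

The sets $S_j$ generate a pure $d$-dimensional complex, which is the structure to be learnt. A pattern with $d=1$ and codegree one is a simple graph with one sample on each edge.

\begin{assumption}\label{as:model}
The vertex positions $v_1,\dots,v_m$ are independent random points of $Q$ with densities at most $\varphi$. The barycentric coordinates $t_j=(t_{ji})_{i\in S_j}$ are uniform on the standard simplex, independent of each other and of the $v_i$. We put $p_j=\sum_{i\in S_j}t_{ji}v_i$, and observe an unlabelled collection of points $x_j$ with $\|x_j-p_j\|\leq\eps$.
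\end{assumption}

Since $n\geq2d+1$, the complex is almost surely embedded. Uniform vertices correspond to $\varphi=1$, and small random perturbations of a prescribed embedding correspond to large $\varphi$. The noise is adversarial: our guarantees hold simultaneously for all permitted choices of the $x_j$.

\begin{definition}[$\eps$-fit]
An \emph{$\eps$-fit} consists of points $w_1,\dots,w_{m'}\in Q$ and non-empty sets $S'_j\subset[m']$ of size at most $d+1$, such that each $x_j$ is within $\eps$ of the convex hull $\sigma'_j$ of $\{w_i:i\in S'_j\}$. The fit is \emph{correct to within $s$} if $m'=m$ and, after renumbering its vertices, $S'_j=S_j$ for all $j$ and $\|w_i-v_i\|\leq s$ for all $i$.
\end{definition}

A fit need not be embedded or satisfy any degree condition. Our main result is that there is essentially only one fit with at most $m$ vertices.

\begin{theorem}\label{thm:main}
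Let a pattern have codegree at most $q$ and all degrees in $[D,\kappa D]$. Suppose that $q=1$ and $D\geq2d+2$, or that $D\geq(d+1)(q+2)$. There is a constant $C=C(n,q,\kappa)$ with the following property. Let $0<\eta<1/2$,
\[
\Lambda=(m/\eta)^{C}\varphi^{C\log m},\qquad 0<\eps\leq\Lambda^{-2}.
\]
Under Assumption \ref{as:model}, with probability at least $1-\eta$, every $\eps$-fit with at most $m$ vertices is correct to within $\Lambda\eps$.
\end{theorem}

For example, any $4$-regular graph with uniformly random vertices in $[0,1]^3$ is determined, with high probability, by $2m$ unlabelled points given to $O(\log m)$ bits each. The theorem is sharp in two respects. In $\R^{2d+1}$, degree $2d+1$ is insufficient even without noise (Proposition \ref{prop:degree}). For graphs and large $\varphi$, a factor $\varphi^{c\log m}$ in the error is unavoidable (Proposition \ref{prop:tree}).

Finding a fit with the fewest vertices by exhaustive search takes exponential time. For graphs with many edges, most of the structure can be found efficiently, with no assumption on degrees.

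\begin{theorem}\label{thm:fast}
Fix $n\geq3$ and $\alpha>0$. There are a constant $C$ and an algorithm with the following property. Let the pattern be any simple graph, let Assumption \ref{as:model} hold, and put $M=m\varphi/\eta$ with $0<\eta<1/2$. Given $M$, the points $x_j$ and $0<\eps\leq M^{-2C}$, the algorithm runs in time $\eps^{-C}$. With probability at least $1-\eta$, it assigns a pair of points to all but $Cm^{4/3+\alpha}$ samples, and every assigned pair is within $M^C\eps$ of the two ends of that sample's edge.
\end{theorem}

As $\eps$ is only an upper bound on the noise, we may take $\eps=M^{-2C}$, and the running time is then polynomial in $M$.

To prove Theorem \ref{thm:main}, we split the samples into two groups. The first leaves few possible fits, and the second tests them. In exact algebraic problems this is a familiar route from finiteness to uniqueness, see for example \cite{PBN}. We make it quantitative with nets and small-ball estimates, as is common in random matrix theory \cite{RV}. Two further arguments are needed. The first shows that, already at degree $2d+2$, the loss of a sample can be repaired within a bounded distance. The second shows that the set of misplaced vertices would have to keep doubling as the scale decreases. Unknown labels have to be paid for only on the initial set, and this keeps the total loss polynomial when $\varphi$ is bounded.

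We use the following conventions. The simplex spanned by $\{v_i:i\in S_j\}$ is $\sigma_j$, its affine span is $F_j$, and the linear space parallel to $F_j$ is $W_j$. Two vertices are \emph{adjacent} if some sample contains both, and distances between abstract vertices refer to this graph. We always put $M=m\varphi/\eta\geq4$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $n$ and on whichever of the parameters $q,\kappa,\Delta,r,\alpha$ are in use.

Section \ref{sec:geo} contains the geometric lemmas, and Section \ref{sec:local} constructs the local repairs. Section \ref{sec:alg} proves Theorem \ref{thm:main}. Section \ref{sec:vertex} proves Theorem \ref{thm:fast} and the two sharpness statements.

\section{Some Geometric Lemmas}\label{sec:geo}

We use the inequality of Brudnyi and Ganzburg \cite{BG}. If $Y$ is uniform on a convex body $\Omega\subset\R^a$ and $f\neq0$ is a polynomial of degree at most $\ell$, then
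\begin{equation}\label{eq:remez}
\mathbb{P}\Big(|f(Y)|\leq z\max_\Omega|f|\Big)\leq4a\,z^{1/\ell}\qquad(z>0).
\end{equation}

\begin{lemma}\label{lem:blocks}
Let $Y_1,\dots,Y_u$ be independent and uniform on $\Omega$, and let the polynomial $f$ have degree at most $\ell$ in each of $u$ blocks of variables. For every $y\in\Omega^u$ with $f(y)\neq0$,
\[
\mathbb{E}\,|f(Y_1,\dots,Y_u)|^{-1/(2\ell)}\leq(1+4a)^u\,|f(y)|^{-1/(2\ell)}.
\]
\end{lemma}

\begin{proof}
For $u=1$, integrate the tail bound \eqref{eq:remez} and use $\max_\Omega|f|\geq|f(y)|$. In general, apply this to one block at a time.
\end{proof}

We call the data \emph{$\gamma$-separated} if $t_{ji}\geq\gamma$ whenever $i\in S_j$, and
\begin{equation}\label{eq:sep}
\Big\|\sum_i c_iv_i\Big\|\geq\gamma\max_i|c_i|
\end{equation}
whenever $\sum_ic_i=0$ and at most $2d+2$ of the $c_i$ are non-zero. This implies $\vol\sigma_j\geq\gamma^d/d!$.

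\begin{lemma}\label{lem:sep}
If $N\leq Cm^2$, there is $\gamma=M^{-C'}$ such that the data are $\gamma$-separated with probability at least $1-M^{-2}$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:sep} holds if each $v_i$ is at distance at least $\gamma$ from the affine span of any $2d+1$ or fewer other vertices. Such a span has dimension less than $n$. Each of these conditions, and each condition $t_{ji}\geq\gamma$, therefore fails with probability at most $C\varphi\gamma$. There are at most $M^C$ conditions.
\end{proof}

From now on $\gamma$ has this value. The next lemma locates a point that is close to several of the flats $F_j$. Put $C_0=3d\sqrt n>2d+2$.

\begin{lemma}\label{lem:meet}
Suppose that the data are $\gamma$-separated and $0\leq h\leq\gamma/C_0$. Let $w$ be within $h$ of $F_j$ for every $j$ in a non-empty set $J$. Then $T=\bigcap_{j\in J}S_j$ is non-empty, and $w$ is within $C_0h/\gamma$ of $\aff\{v_i:i\in T\}$.
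\end{lemma}

\begin{proof}
Project $w$ to each $F_j$, and extend the barycentric coordinates of the projection by zero outside $S_j$. By \eqref{eq:sep}, any two of these coordinate vectors differ by at most $2h/\gamma$ in each entry. Fix one of them. Its entries outside $T$ have absolute value at most $2h/\gamma<1/(d+1)$. All its entries sum to one, so $T\neq\emptyset$. Transferring the entries outside $T$ to a vertex of $T$ moves the projection by at most $2d\sqrt n\,h/\gamma$.
\end{proof}

We also need the chance that a sample lands near a wrong simplex. For a $d$-simplex $\sigma\subset Q$ and the convex hull $\sigma'$ of at most $d+1$ points of $Q$, let $\lambda(\sigma,\sigma',\rho)$ be the fraction of the volume of $\sigma$ lying within $\rho$ of $\sigma'$.

\begin{lemma}\label{lem:cover}
\leavevmode
\begin{enumerate}
\item If all of $\sigma'$ is within $s$ of a flat of dimension less than $d$, then $\lambda(\sigma,\sigma',\rho)\leq C(\rho+s)/\vol\sigma$.
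\item If some point of $\sigma'$ is at distance at least $h>0$ from $\aff\sigma$, then $\lambda(\sigma,\sigma',\rho)\leq C\rho/(h\vol\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), project the flat to $\aff\sigma$. The relevant points of $\sigma$ lie in a slab of width $2(\rho+s)$.

For (2), we may assume $h>2\rho$. Choose an affine function $f$ with unit gradient that vanishes on $\sigma$ and is at least $h$ somewhere on $\sigma'$. The points of $\sigma'$ within $\rho$ of $\sigma$ satisfy $|f|\leq\rho$. If there are any, the gradient of $f$ along $\aff\sigma'$ has norm at least $h/(2\sqrt n)$. They then lie within $2\sqrt n\,\rho/h$ of $\aff\sigma'\cap\{f=0\}$, which has dimension less than $d$. Now argue as in (1), noting that $h\leq\sqrt n$.
\end{proof}

The last lemma is what allows us to reach degree $2d+2$. General formulas for such intersections are known (see \cite{BGM}), but we give a direct proof. We call $v$ \emph{generic} if its coordinates are algebraically independent over $\mathbb{Q}$.

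\begin{lemma}\label{lem:star}
Suppose that the pattern has codegree one and $v$ is generic. Let $a_0,a_1,\dots,a_\ell$ be distinct samples containing a vertex $z$, with $\ell\geq2d$. For $1\leq l\leq\ell$, let $b_l$ be a sample that shares a vertex with $a_l$ and does not contain $z$. If no vertex lies in all of $a_0,b_1,\dots,b_\ell$, then
\[
W_{a_0}\cap\bigcap_{l=1}^{\ell}(W_{a_l}+W_{b_l})=\{0\}.
\]
\end{lemma}

\begin{proof}
The vectors $y_i=v_i-v_z$, $i\neq z$, are generic. Put $T_0=S_{a_0}\setminus\{z\}$ and $T_l=(S_{a_l}\cup S_{b_l})\setminus\{z\}$. The spaces in the statement are spanned by the vectors indexed by $T_0,\dots,T_\ell$. For $l\geq1$ we have $|T_l|=2d$ and $|T_l\cap T_0|\leq1$.

Suppose that $\xi\neq0$ lies in all these spaces, and scale it so that one coordinate is $1$. Choose minimal sets $Z_l\subset T_l$ whose vectors have $\xi$ in their span. If $Z_0=\{i\}$, then $i\in T_l$ for every $l$, since any $2d+1$ of the vectors are independent. Then $i$ lies in $a_0$ and in every $b_l$, which is excluded. So $|Z_0|\geq2$. By minimality, no $Z_l$ with $l\geq1$ is contained in $Z_0$.

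Renumber so that $Z_1$ is smallest among $Z_1,\dots,Z_\ell$. Continuing greedily, arrange that each of $Z_0,\dots,Z_k$ has an element $i_l$ outside the earlier sets, and that their union contains every $Z_l$. Here $k\geq1$. By minimality, $y_{i_l}$ lies in the span of $\xi$ and the other vectors indexed by $Z_l$.

Adjoin to $\mathbb{Q}$ first $\xi$, then the vectors $y_i$ with $i\notin\{i_0,\dots,i_k\}$, and then $y_{i_0},\dots,y_{i_k}$ in order. The vector $\xi$ adds at most $n-1$ to the transcendence degree, and $y_{i_l}$ adds at most $|Z_l|$. The total is at least $n(m-1)$, so $\sum_{l=0}^k(n-|Z_l|)\leq n-1$. Since $|Z_0|\leq d$,
\begin{equation}\label{eq:trdeg}
\sum_{l=1}^k(n-|Z_l|)\leq d-1.
\end{equation}
Each term is at least one, so $k<\ell$.

The set $S_{a_\ell}\setminus\{z\}$ misses the other $S_{a_l}$, and meets each of $S_{b_1},\dots,S_{b_k}$ at most once. Thus $Z_\ell$ has at most $k$ elements in $S_{a_\ell}$, and it has at most $d$ others. Hence $|Z_1|\leq d+k$. The left side of \eqref{eq:trdeg} is then at least $(n-d-k)+(k-1)\geq d$, a contradiction.
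\end{proof}

\section{Determining Local Structure}\label{sec:local}

A small ball around a sample may contain no other sample, so the local structure we use is that of the pattern. We ask which samples hold a given set of vertices in place.

For a set of vertices $G$ and a set of samples $E$, let $\Phi_{G,E}$ be the quadratic map
\[
\big((v_i)_{i\in G},(t_j)_{j\in E}\big)\longmapsto(p_j)_{j\in E},
\]
with the other vertices held fixed. Each $t_j$ is described by $d$ of its entries. Put
\[
g_{G,E}(v,t)=\det\big(D\Phi_{G,E}^{\mathsf T}D\Phi_{G,E}\big).
\]
Only $n$ rows of $D\Phi_{G,E}$ depend on a given $t_j$, and they do so affinely. By the Cauchy--Binet formula, $g_{G,E}$ has degree at most $2n$ in each $t_j$.

\begin{definition}[Bracing]
The set $E$ \emph{braces} $G$ if $g_{G,E}(\cdot,t^*)$ is a non-zero polynomial for some $t^*$ in which each $t^*_j$, $j\in E$, is supported in $G$ and is a vertex or an edge midpoint of the standard simplex. We allow $G=E=\emptyset$, with $g=1$.
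\end{definition}

Equivalently, for generic $v$, the conditions
\begin{equation}\label{eq:flex}
\sum_{i\in G}t^*_{ji}\dot v_i\in W_j\qquad(j\in E)
\end{equation}
force all the velocities $\dot v_i$ to vanish. We fix one $t^*$ for each bracing pair. If several bracing pairs have disjoint vertex sets and disjoint sample sets, the differential for their union is block diagonal at $t^*$. The union is then a bracing pair, and the determinants multiply.

The simplest example is a set of samples whose only common vertex is $i$. It braces $\{i\}$, because the corresponding $F_j$ meet only in $v_i$.

\begin{definition}[Local redundancy]\label{def:red}
Let $r\geq1$. A pattern is \emph{$r$-redundant} if the following choices can be made.
\begin{enumerate}
\item Each vertex $i$ \emph{owns} a set $O_i$ of samples. These sets are disjoint, and $\bigcap_{j\in O_i}S_j=\{i\}$.
\item Each sample $j$ has a \emph{patch} $(G_j,E_j)$, where $E_j$ braces $G_j$ and $j\notin E_j$. The set $G_j$ lies within distance $r$ of each vertex of $S_j$, and contains the owner of $j$ if there is one. Every sample in $E_j$ is unowned or is owned by a vertex of $G_j$.
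\end{enumerate}
\end{definition}

An unowned sample can be given the empty patch. To assign owners, note that if all degrees are at least $(d+1)k$, then any $u$ vertices meet at least $ku$ samples. By Hall's theorem, each vertex can then be given $k$ samples containing it, with no sample used twice.

\begin{proposition}\label{prop:easy}
A pattern with codegree at most $q$ and all degrees at least $(d+1)(q+2)$ is $1$-redundant.
\end{proposition}

\begin{proof}
Let each vertex $i$ own $q+2$ samples. Any $q+1$ of them have only $i$ in common. For $j\in O_i$, use the patch $(\{i\},O_i\setminus\{j\})$.
\end{proof}

At degree $2d+2$ there may be only two samples per vertex, with none to spare. A repair must then share samples between vertices.

\begin{proposition}\label{prop:sharp}
A pattern with codegree one and all degrees in $[2d+2,\Delta]$ is $(\Delta+2)$-redundant.
\end{proposition}

\begin{proof}
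Let each vertex own two samples. They meet only in that vertex. Fix a sample $j$ with owner $i$, and remove it. A \emph{state} is an assignment of owners, not using $j$, in which one vertex $z$ owns a single sample $a_0$ and every other vertex owns two. We call $z$ \emph{deficient}. Initially $z=i$. In a \emph{move}, the deficient vertex takes a sample containing it from another owner, which becomes deficient.

In a given state, let $a_1,\dots,a_\ell$ be all the samples containing $z$ other than $a_0$ and $j$. Then $\ell\geq2d$. There are three cases.

\emph{Case 1: some $a_l$ is unowned.} Give it to $z$. Every vertex is now braced by its own two samples.

In the remaining cases, let $u_l$ own $a_l$, and let $b_l$ be its other sample. Since the codegree is one, the $u_l$ are distinct and no $b_l$ contains $z$.

\emph{Case 2: no vertex lies in all of $a_0,b_1,\dots,b_\ell$.} Choose $t^*$ to place $a_0$ at $z$, each $b_l$ at $u_l$, and each $a_l$ midway between $z$ and $u_l$. Then \eqref{eq:flex} reads
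\[
\dot v_z\in W_{a_0},\qquad \dot v_{u_l}\in W_{b_l},\qquad \dot v_z+\dot v_{u_l}\in W_{a_l}.
\]
Lemma \ref{lem:star} gives $\dot v_z=0$, and then $\dot v_{u_l}\in W_{a_l}\cap W_{b_l}=\{0\}$. So these samples brace $\{z,u_1,\dots,u_\ell\}$, and every other vertex is braced by its own two samples.

\emph{Case 3: some vertex $y$ lies in all of $a_0,b_1,\dots,b_\ell$.} We call the state \emph{stuck}, with \emph{apex} $y$. The apex is unique and differs from $z$.

If Case 1 or 2 is reached within $\Delta$ moves, we obtain a patch. Let $G_j$ consist of the vertices that have been deficient, together with the $u_l$ in Case 2, and let $E_j$ consist of the samples they now own.

Suppose instead that every state reachable within $\Delta$ moves is stuck. These states have a common apex $y$. Indeed, after $z$ takes $a_l$, the deficient vertex $u_l$ owns $b_l$ and lies in $a_l$, whose new owner also owns $a_0$. The new apex therefore lies in $S_{b_l}\cap S_{a_0}=\{y\}$. A moved sample contains $z$ and differs from $a_0$, so it does not contain $y$. Thus the samples containing $y$ keep their original owners.

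Draw an arrow from $z$ to $z'\neq z$ if $z$ lies in a sample other than $j$ that avoids $y$ and was originally owned by $z'$. A shortest directed path from $i$ gives a sequence of moves. So every vertex within $\Delta$ arrows of $i$ differs from $y$ and originally owned a sample containing $y$. There are at most $\Delta$ such vertices. Hence they form the whole set $G$ of vertices reachable from $i$.

Consider the samples that meet $G$ and avoid $y$. Since Case 1 never occurs and no arrow leaves $G$, each was originally owned by a vertex of $G$. Each vertex of $G$ owned only one such sample, so they have at most $(d+1)|G|$ incidences with $G$. But each vertex of $G$ lies in only one sample containing $y$, and so in at least $2d+1$ samples avoiding $y$. This is a contradiction.
\end{proof}

For the rest of this section, the pattern is $r$-redundant with degrees at most $\Delta$. We measure the quality of the embedding near $i$ by
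\[
\gamma_i=\min\Big\{1,\ g_{\{i\},O_i}(v,t^*),\ \min_{j:\,i\in S_j}g_{G_j,E_j}(v,t^*),\ \min_{j:\,i\in S_j}(\vol\sigma_j)^2\Big\}.
\]
Individual $\gamma_i$ can be small, but their products are controlled independently of $m$.

\begin{lemma}\label{lem:quality}
\leavevmode
\begin{enumerate}
\item For every $i$ and every $w\in\R^n$, some $j\in O_i$ has $\dist(w,F_j)\geq c\gamma_i\|w-v_i\|$.
\item For every $U\subset[m]$, we have $\mathbb{E}\prod_{i\in U}\gamma_i^{-c}\leq(2\varphi)^{C|U|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $D\Phi_{\{i\},O_i}$ at $t^*$ has bounded size and bounded entries, so its least singular value is at least $c\gamma_i$. Apply it to $\dot v_i=w-v_i$, choosing each $\dot t_j$ to cancel the component in $W_j$. The components of the image have norms $\dist(w,F_j)$, which gives (1).

Up to renaming variables, the polynomials defining $\gamma_i$ come from a finite list of non-zero polynomials depending only on $n,\Delta,r$. They involve only vertices within distance $r+1$ of $i$, whose joint density is at most $\varphi^C$. By \eqref{eq:remez}, $\mathbb{E}\gamma_i^{-c'}\leq(2\varphi)^C$ for some $c'>0$. Colour the vertices with $\chi\leq C$ colours so that vertices of the same colour are more than $2r+2$ apart. The $\gamma_i$ of one colour are independent, and H\"older's inequality gives (2) with $c=c'/\chi$.
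\end{proof}

\section{Algorithm and Its Correctness}\label{sec:alg}

Algorithm \ref{alg:fewest} looks for a fit with few vertices, and does not need to know $m$. Rounding the true vertices gives a $2\eps$-fit, so the output has at most $m$ vertices. Theorem \ref{thm:main} then applies to it, with $2\eps$ in place of $\eps$. In that regime the running time is $\eps^{-O(m)}$.

\begin{algorithm}
\caption{Fewest Vertices}\label{alg:fewest}
\KwData{Points $x_1,\dots,x_N$, a dimension $d$, a noise bound $\eps$.}
\KwResult{Vertex locations and a face for each point.}
choose an $\eps$-net of $Q$\;
\For{subsets $V$ of the net, in order of size}{
\If{each $x_j$ is within $2\eps$ of the convex hull of at most $d+1$ points of $V$}{\Return{$V$ and one such set of points for each $j$}}}
\end{algorithm}

We first prove correctness for locally redundant patterns.

\begin{theorem}\label{thm:red}
The conclusion of Theorem \ref{thm:main} holds for every $r$-redundant pattern with degrees at most $\Delta$, with $C=C(n,\Delta,r)$.
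\end{theorem}

Fix such a pattern. We begin with a deterministic lemma: if most faces of a fit have nearly the right span, then most of its labels are right. This is a version with errors of an idea of Garfinkle and Hillar \cite[Lemma 1]{GH}.

Given $0<s\leq1$, put $h=\gamma s/C_0$. Call a sample $j$ \emph{$s$-bad} for a fit if some point of $\sigma'_j$ is more than $h$ from $F_j$, or if all of $\sigma'_j$ is within $s$ of a flat of dimension less than $d$. The other samples are \emph{good}.

\begin{lemma}\label{lem:label}
Suppose that the data are $\gamma$-separated, and that a fit with at most $m$ vertices has $\tau$ samples that are $s$-bad. After adding unused vertices, we can number its vertices $w_1,\dots,w_m$ and find $B\subset[m]$ with $|B|\leq C\tau$ such that
\begin{enumerate}
\item $S_j\cup S'_j\subset B$ whenever $j$ is $s$-bad or $S'_j\neq S_j$, and
\item $\|w_i-v_i\|\leq s$ for all $i\notin B$.
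\end{enumerate}
If $B$ is empty, the fit is correct to within $s$.
\end{lemma}

\begin{proof}
For a vertex $w$ of the fit that is used by some good sample, let $T(w)$ be the intersection of the sets $S_j$ over the good samples using $w$. By Lemma \ref{lem:meet}, $T(w)\neq\emptyset$ and $w$ is within $s$ of $\aff\{v_i:i\in T(w)\}$.

For a good sample $j$, we can match the vertices $i\in S_j$ to distinct vertices $w$ of its fitted face so that $i\in T(w)$. Otherwise Hall's theorem gives $I\subset S_j$ such that fewer than $|I|$ of these $w$ have $T(w)\cap I\neq\emptyset$. Those $w$, together with $\{v_i:i\in S_j\setminus I\}$, are at most $d$ points. All of $\sigma'_j$ is within $s$ of their affine span, so $j$ would be $s$-bad.

For each good $j$ and each $i\in S_j$, give weight $1/\deg(i)$ to the vertex matched to $i$. The total weight is at least $m-(d+1)\tau$. For each $i$, the vertices with $T(w)=\{i\}$ together receive at most $1$. Suppose now that $|T(w)|\geq2$, and that exactly $\mu$ samples contain $T(w)$. By Definition \ref{def:red}(1), every $i\in T(w)$ has degree at least $\mu+1$. So $w$ receives at most $\mu/(\mu+1)\leq1-1/\Delta$.

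Whenever possible, choose a vertex $w_i$ with $T(w_i)=\{i\}$. Suppose that this is impossible for exactly $k$ indices. At most $k$ vertices of the fit are left over, so
\[
m-(d+1)\tau\leq(m-k)+k(1-1/\Delta).
\]
Hence $k\leq(d+1)\Delta\tau$. Give the $k$ free indices to the leftover vertices, and to new vertices if necessary.

A good sample using no leftover vertex has $S'_j=S_j$, by its matching, and all its vertices satisfy $\|w_i-v_i\|\leq s$. There are at most $\tau+\Delta k$ other samples, because each leftover vertex is used by at most $\Delta$ good samples. Let $B$ be the union of their sets $S_j\cup S'_j$. Every vertex lies in some sample, so all the assertions follow.
\end{proof}

We next show that a fit cannot pass many tests by chance. The estimate must hold simultaneously for every set of vertices on which a fit might be wrong.

\begin{definition}[Frame]
A \emph{frame} $(B,U,X)$ consists of sets $\emptyset\neq B\subset U\subset[m]$ and a set $X$ of samples, such that
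\begin{enumerate}
\item every vertex of $U$ is joined to $B$ by a path in $U$, and
\item $S_j\cup G_j\subset U$ for $j\in X$, and the sets $S_j$, $j\in X$, are more than $2r+2$ apart.
\end{enumerate}
Its \emph{cost} is $R=(2\varphi)^{|U|}M^{|B|}$. A fit with vertices $w_1,\dots,w_m$ is \emph{$\delta$-adapted} to the frame if $S_j\cup S'_j\subset B$ whenever $S'_j\neq S_j$, and $\|w_i-v_i\|\leq\delta$ for every $i\notin U$ adjacent to $U$.
\end{definition}

The cost charges a factor of $m$ only for the vertices in $B$. This distinction produces the polynomial bound.

\begin{proposition}\label{prop:count}
Fix $\delta\in[2\eps,1]$. With probability at least $1-M^{-3}$, every frame satisfies $\prod_{i\in U}\gamma_i\geq R^{-C}$, and every $\eps$-fit that is $\delta$-adapted to it satisfies
\[
\prod_{j\in X}\lambda(\sigma_j,\sigma'_j,3\delta)\geq R^{-C}.
\]
The constant $C$ does not depend on $\delta$.
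\end{proposition}

\begin{proof}
There are at most $m^bC^u$ frames with $|B|=b$ and $|U|=u$. To see this, choose $B$, explore $U$ by recording which neighbours of each visited vertex belong to it, and then choose $X$. So there is a constant $C_1$ such that the sum of $3R^{-C_1}$ over all frames is at most $M^{-3}$. It suffices to bound the probability of failure for one frame by $3R^{-C_1}$.

\emph{Step 1: the samples outside $X$ brace $U$.} Let $E$ be the union of the sets $E_j$ for $j\in X$ and the sets $O_i$ for $i\in U\setminus\bigcup_{j\in X}G_j$. By Definition \ref{def:red} and the spacing of $X$, these sets are disjoint from each other and from $X$. They brace the parts of a partition of $U$. Every sample of $E$ meets $U$, so $|E|\leq\Delta|U|$. Charging each patch to a vertex of its $S_j$, we get
\[
g_{U,E}(v,t^*)\geq\prod_{i\in U}\gamma_i^2.
\]
Apply Markov's inequality to Lemma \ref{lem:quality}(2), and then, conditionally on $v$, to Lemma \ref{lem:blocks}. For some constant $C_2$, with probability at least $1-2R^{-C_1}$,
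\begin{equation}\label{eq:jac}
\prod_{i\in U}\gamma_i\geq R^{-C_2}\qquad\text{and}\qquad g_{U,E}(v,t)\geq R^{-C_2}.
\end{equation}

\emph{Step 2: rounding the fit.} Condition on the $v_i$ with $i\notin U$, and put $\nu=n|U|+d|E|$. A \emph{guess} consists of
\begin{itemize}
\item sets $S'_j$, for $j\in E\cup X$, that are permitted for an adapted fit;
\item points $\hat w_i$, for $i\in U$, in a fixed $\delta$-net of $Q$;
\item barycentric coordinates $\hat t_j$ on $S'_j$, for $j\in E$, in a fixed net of $\ell^1$-radius $\delta/\sqrt n$.
\end{itemize}
We put $\hat w_i=v_i$ for $i\notin U$. A guess determines convex hulls $\hat\sigma_j$ for $j\in E\cup X$, and points $\hat p_j$ for $j\in E$. Only the samples with $S_j\subset B$ have a choice of $S'_j$, and there are at most $\Delta|B|$ of them. So there are at most $R^C\delta^{-\nu}$ guesses.

Every $\delta$-adapted fit rounds to a guess in which each $\hat\sigma_j$ is within Hausdorff distance $\delta$ of $\sigma'_j$. Since $\dist(p_j,\sigma'_j)\leq2\eps\leq\delta$, we can also arrange that
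\begin{align}
\|p_j-\hat p_j\|&\leq3\delta\qquad(j\in E),\label{eq:base}\\
\dist(p_j,\hat\sigma_j)&\leq2\delta\qquad(j\in X).\label{eq:test}
\end{align}
Moreover, $\lambda(\sigma_j,\hat\sigma_j,2\delta)\leq\lambda(\sigma_j,\sigma'_j,3\delta)$.

\emph{Step 3: the probability for one guess.} The $\nu$ variables of $\Phi_{U,E}$ have joint density at most $R^C$. Where \eqref{eq:jac} holds, one of the at most $2^{n|E|}$ maximal minors of $D\Phi_{U,E}$ has absolute value at least $R^{-C}$. Each minor is the Jacobian of a quadratic map $\R^\nu\to\R^\nu$. By B\'ezout's theorem, this map has at most $2^\nu$ non-singular preimages of any point, and \eqref{eq:base} confines its value to a cube of side $6\delta$. By the area formula, \eqref{eq:jac} and \eqref{eq:base} hold together with probability at most $R^C\delta^\nu$.

Given $v$ and $(t_j)_{j\in E}$, the points $p_j$ with $j\in X$ are still independent and uniform on their simplices. So \eqref{eq:test} has conditional probability
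\[
\Pi=\prod_{j\in X}\lambda(\sigma_j,\hat\sigma_j,2\delta).
\]
Thus \eqref{eq:jac}, \eqref{eq:base}, \eqref{eq:test} and $\Pi<R^{-C_3}$ all hold with probability at most $R^{C-C_3}\delta^\nu$. When we sum over guesses, the powers of $\delta$ cancel. For large $C_3$, the sum is at most $R^{-C_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
Let $A$ be a large constant, chosen at the end. The constants $C,c$ in the estimates below do not depend on it. Put $K=\lfloor\log_2m\rfloor+1$, and define scales by
\[
L_k=(2\varphi)^AM^{A/2^k},\qquad s_K=2\eps,\qquad s_k=L_ks_{k+1}\quad(0\leq k<K).
\]
Then $s_0\leq2(2\varphi)^{AK}M^{2A}\eps$. If the exponent in $\Lambda$ is large enough in terms of $A$, we have
\[
s_0\leq\Lambda\eps\leq1/\Lambda\leq1/L_0.
\]
With probability at least $1-2M^{-2}\geq1-\eta$, the data are $\gamma$-separated and Proposition \ref{prop:count} holds for $\delta=s_1,\dots,s_K$. Assume this event.

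Take an $\eps$-fit with at most $m$ vertices, and apply Lemma \ref{lem:label} with $s=s_0$. It suffices to show that $B$ is empty. Suppose that $b=|B|\geq1$.

Let $Y_k$ consist of $B$ and all vertices that can be reached from $B$ by jumps of length at most $r+1$, each landing on a vertex with $\|w_i-v_i\|>s_k$. These sets increase with $k$. Since $|Y_0|\geq b$ and $|Y_K|\leq m<2^Kb$, there is $k<K$ with
\[
|Y_k|\geq2^kb\qquad\text{and}\qquad|Y_{k+1}|<2^{k+1}b.
\]
Let $U$ be the set of vertices within distance $r$ of $Y_{k+1}$, and put $u=|U|$ and $\delta=s_{k+1}$. Then
\begin{equation}\label{eq:size}
2^kb\leq u\leq C2^kb.
\end{equation}
Every vertex of $U$ is joined to $B$ within $U$. A vertex outside $U$ and adjacent to it is within $r+1$ of $Y_{k+1}$ but not in $Y_{k+1}$, so its error is at most $\delta$. The fit is therefore $\delta$-adapted to any frame $(B,U,X)$.

If $S_j$ meets $Y_k$, then $S_j\cup G_j\subset U$. Since degrees are bounded, any family of such samples has a subfamily, containing a fixed fraction of its members, that can serve as $X$. We choose the family in one of two ways.

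\emph{Suppose that $k=0$.} Use the $s_0$-bad samples. By Lemma \ref{lem:label} and \eqref{eq:size}, there are at least $cu$ of them, and their vertices lie in $B$. By Lemma \ref{lem:cover}, each satisfies
\[
\lambda(\sigma_j,\sigma'_j,3\delta)\leq M^C\max\{\delta/s_0,\ s_0\}\leq M^C/L_0.
\]
The resulting set $X$ has $cu\leq|X|\leq b$.

\emph{Suppose that $k\geq1$.} Then $|Y_k\setminus B|\geq2^{k-1}b\geq cu$. For each $i\in Y_k\setminus B$, Lemma \ref{lem:quality}(1) gives $j\in O_i$ with $\dist(w_i,F_j)\geq c\gamma_is_k$. As $i\notin B$, we have $S'_j=S_j$, so $w_i\in\sigma'_j$. Lemma \ref{lem:cover}(2) gives
\[
\lambda(\sigma_j,\sigma'_j,3\delta)\leq C/(\gamma_i^2L_k).
\]
Use these samples, which have distinct owners. Again $|X|\geq cu$.

In either case, using $\prod_{i\in U}\gamma_i\geq R^{-C}$ in the second, we obtain
\[
\prod_{j\in X}\lambda(\sigma_j,\sigma'_j,3\delta)\leq R^CL_k^{-cu}.
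\]
By \eqref{eq:size}, $L_k^u\geq(2\varphi)^{Au}M^{Ab}=R^A$. The product is thus at most $R^{C-cA}$, which contradicts Proposition \ref{prop:count} when $A$ is large.
\end{proof}

To pass to large degrees, we use the rounding theorem of Beck and Fiala \cite{BF}. If each element of a finite set system lies in at most $k$ sets, then any weights in $[0,1]$ on the elements can be rounded to $0$ or $1$ while changing the weight of each set by at most $k$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D_0$ be $2d+2$ or $(d+1)(q+2)$, according to the hypothesis that holds. If $D\leq D_0+d+1$, keep all the samples. Otherwise give each sample weight $(D_0+d+1)/D$ and round, where the sets are the collections of samples containing a given vertex. In both cases we obtain a subpattern with degrees between $D_0$ and $\kappa(D_0+d+1)+d+1$.

By Proposition \ref{prop:easy} or \ref{prop:sharp}, Theorem \ref{thm:red} applies to this subpattern. Use it with $\eta/2$, and apply Lemma \ref{lem:sep} to the whole pattern. With probability at least $1-\eta$, every fit with at most $m$ vertices has exactly $m$, numbered so that $\|w_i-v_i\|\leq\Lambda\eps\leq1/\Lambda$. We may enlarge the exponent in $\Lambda$ so that $3/\Lambda<\gamma^2$.

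For every sample $j$, the point $p_j$ is now within $3/\Lambda$ of a convex combination of $\{v_i:i\in S'_j\}$. By \eqref{eq:sep}, the coefficients of this combination differ from the $t_{ji}$ by less than $\gamma$. Since $t_{ji}\geq\gamma$ on $S_j$, we get $S_j\subset S'_j$, and hence equality.
\end{proof}

The faces may also be chosen at random, in which case most faces of the underlying complex may receive no sample.

\begin{corollary}
Fix $n$, $a>0$ and $\kappa\geq1$. Draw the sets $S_j$ independently, and independently of $v$, from a distribution under which each vertex appears with probability in $[1/(\kappa m),\kappa/m]$ and each pair with probability at most $m^{-1-a}$. Let the vertices be uniform in $Q$. There are constants $C,C'$ such that, for $N=\lceil C'm\log m\rceil$ and $0<\eps\leq m^{-2C}$, with probability $1-o(1)$ every $\eps$-fit with at most $m$ vertices is correct to within $m^C\eps$.
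\end{corollary}

\begin{proof}
For large $C'$, Chernoff bounds put all degrees in $[N/(2\kappa m),2\kappa N/m]$ with probability $1-o(1)$. For $q=\lceil3/a\rceil$, the codegree exceeds $q$ with probability at most $m^2(Nm^{-1-a})^{q+1}=o(1)$. Apply Theorem \ref{thm:main} with $\eta=1/m$.
\end{proof}

\section{Vertex Prediction}\label{sec:vertex}

\subsection{Polynomial Time for Graphs}
In a graph with many edges, most vertices can be predicted from boundedly many samples and then checked against the others. We use a theorem of Janzer \cite[Theorem 1.4]{J}: for each $\alpha>0$, there is a $3$-regular bipartite graph $H$ such that every $m$-vertex graph with no copy of $H$ has $O(m^{4/3+\alpha})$ edges. Fix this $H$, and let $e$ be its number of edges.

\begin{lemma}\label{lem:cubic}
For $n\geq3$, the edges of $H$ brace its vertices.
\end{lemma}

\begin{proof}
Choose a perfect matching, and orient each of the remaining cycles. Write $i^+$ for the successor of $i$. Place the sample of each cycle edge at its tail, and the sample of each matching edge at its midpoint. By \eqref{eq:flex}, $\dot v_i$ is parallel to $v_{i^+}-v_i$, and $\dot v_i+\dot v_k$ is parallel to $v_i-v_k$ for each matching edge $ik$. The four vertices $i,i^+,k,k^+$ are distinct, so these three directions are independent for generic $v$. Hence $\dot v_i=\dot v_k=0$.
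\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Let $\Phi_H$ send the vertex positions and barycentric coordinates of $H$ to its $e$ sample points. Apply Lemma \ref{lem:cubic}, \eqref{eq:remez} and a union bound over the copies of $H$ in the pattern. There is $\beta=M^{-C}$ such that, with probability at least $1-M^{-2}$, the least singular value of $D\Phi_H$ is at least $2\beta$ at the true parameters of every copy. We work on this event and on the event of Lemma \ref{lem:sep}.

Let $C_1$ be a large constant. The algorithm has three steps.
\begin{enumerate}
\item For each ordered tuple $J$ of $e$ distinct samples, search a grid of mesh $\eps$ in the parameter space of $H$. Keep the points $\theta$ at which $\|\Phi_H(\theta)-(x_j)_{j\in J}\|\leq C_1\eps$ and the least singular value is at least $\beta$. The vertices of $\theta$ become \emph{candidates} for every sample outside $J$.
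\item A pair of candidates for $j$ is \emph{accepted} if $x_j$ is within $C_1\eps$ of the segment joining them. We then say that $j$ \emph{confirms} both points.
\item If possible, assign to $j$ an accepted pair whose points are at least $\gamma/2$ apart and are each confirmed by some other sample.
\end{enumerate}
This takes time $\eps^{-C}$.

We first show that assigned pairs are accurate. Let $\Theta_J$ be the set of grid points with least singular value at least $\beta$ and $\|\Phi_H(\theta)-(p_j)_{j\in J}\|\leq2C_1\eps$. It contains all the points kept for $J$, and does not depend on the noise. Since $\Phi_H$ is quadratic, two members of $\Theta_J$ at distance $\rho$ satisfy
\[
\beta\rho\leq4C_1\eps+C\rho^2.
\]
So $\rho\leq8C_1\eps/\beta$ or $\rho\geq c\beta$. A maximal $c\beta$-separated subset of $\Theta_J$ has at most $M^C$ members, and every member of $\Theta_J$ is within $8C_1\eps/\beta$ of one of them.

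Thus, for each $j$, there is a list of at most $M^C$ points, determined by the $p_{j'}$ with $j'\neq j$, such that every candidate for $j$ is within $M^C\eps$ of a listed point. Condition on $v$ and on these other samples. Apply Lemma \ref{lem:cover}(2) to each segment joining two listed points, and take a union bound over the segments and over $j$. Outside an event of probability $M^{-2}$, every point confirmed by a sample $j$ is within $M^{C'}\eps$ of $F_j$.

By Lemma \ref{lem:meet}, a point confirmed by two samples is therefore within $M^{C''}\eps$ of a common end of their edges. We may assume that $M^{C''}\eps<\gamma/4$. The two points assigned to $j$ are then close to different ends of its edge.

It remains to count the samples that receive a pair. Call a vertex \emph{rich} if it lies in two edge-disjoint copies of $H$. Among the edges with an end that is not rich, choose a maximal family of edge-disjoint copies of $H$. Each copy contains a vertex that is not rich, and such a vertex lies in at most one of the copies. So the number of these edges is at most $em+O(m^{4/3+\alpha})$.

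The rounded position of a rich vertex is a candidate for every $j$, since one of its two copies avoids $j$. Hence, for every edge between rich vertices, the pair of rounded ends is accepted. Such an edge receives a pair unless one of its ends lies on no other edge between rich vertices. This excludes at most $m$ further edges. The total probability of failure is at most $3M^{-2}\leq\eta$.
\end{proof}

\subsection{Limits of Vertex Prediction}
We first show that the degree $2d+2$ cannot be lowered in $\R^{2d+1}$.

\begin{proposition}\label{prop:degree}
Let $n=2d+1$, and let the vertices be uniform in $Q$. There is a sequence of patterns of codegree one, with all degrees $2d+1$, such that with probability tending to one the noiseless points have a $0$-fit with $m$ vertices whose vertex set is not the true one.
\end{proposition}

\begin{proof}
Take the grid $[d+1]^{2d+1}$, with its axis-parallel lines as the sets $S_j$. It has $m_0=(d+1)^{2d+1}$ vertices and $N_0=(2d+1)(d+1)^{2d}$ samples, so $nm_0+dN_0=nN_0$. The map from its parameters to its sample points is therefore a map between spaces of equal dimension. Our patterns are disjoint unions of many copies of this grid.

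If the Jacobian vanishes identically, the constant rank theorem gives a fibre of positive dimension through almost every parameter. The vertices move along this fibre, since they and the points determine the barycentric coordinates.

Otherwise, some open set of parameters maps bijectively onto a product of $N_0$ open balls. With probability tending to one, two copies have parameters in this set. Exchange their first sample points. Both new tuples lie in the product of balls, so we obtain a new $0$-fit. Almost surely, each $p_j$ lies in only one simplex spanned by at most $d+1$ true vertices. If the vertex set were unchanged, all faces would therefore be unchanged. But the face of an exchanged sample now shares a vertex with a face from the other copy.
\end{proof}

Next we show that the dependence on $\varphi$ has the right form.

\begin{proposition}\label{prop:tree}
Fix $n\geq3$. There are $c>0$ and $\varphi_0$ such that, for every $\varphi\geq\varphi_0$, there are arbitrarily large graphs with all degrees $4$ or $5$, and vertex densities at most $\varphi$, with the following property. For all sufficiently small $\eps$, with probability at least $1/2$, the noiseless points have an $\eps$-fit with $m$ vertices that is not correct to within $\varphi^{c\log m}\eps$.
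\end{proposition}

\begin{proof}
Take a complete rooted tree of depth $\ell\geq2n$ in which every internal vertex has four children, and join its leaves by a $4$-regular graph. Choose $z_0\in\{1/4,3/4\}^n$, and obtain $z_k$ from $z_{k-1}$ by switching coordinate $k$ modulo $n$. Let each vertex at depth $k$ be uniform in the cube of side $\beta=\varphi^{-1/n}$ centred at $z_k$. Along a path from the root, the edge directions then run through the coordinate axes, up to errors $C\beta$. So the product of the orthogonal projections perpendicular to $n$ consecutive edges has norm at most $C\beta$.

Give the root a unit velocity. Let $i'$ be a child of $i$ that is not a leaf, let the sample on their edge be $tv_i+(1-t)v_{i'}$, and let $P$ be the projection perpendicular to this edge. Put
\[
\dot v_{i'}=-\frac{t}{1-t}\,P\dot v_i.
\]
Then $t\dot v_i+(1-t)\dot v_{i'}$ is parallel to the edge, and we choose $\dot t$ to cancel it. Keep the leaves and all remaining barycentric coordinates fixed.

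We have $\mathbb{E}\sqrt{t/(1-t)}=\pi/2<2$. By Markov's inequality and a union bound, with probability at least $1-2^{-\ell}$, the product of the factors $t/(1-t)$ along every path from the root to depth $\ell-1$ is at most $256^\ell$. All sample points then have speed at most
\[
\rho=256^\ell(C\beta)^{\lfloor(\ell-1)/n\rfloor}.
\]
Since $\ell$ is comparable to $\log m$, we have $1/(2\rho)>\varphi^{c\log m}$ when $\varphi_0$ is large and $c$ is small.

Move the parameters with these velocities for time $\eps/(2\rho)$. As $\eps\to0$, they remain admissible and every sample point moves by at most $\eps/2+O(\eps^2)$. The result is an $\eps$-fit, and its nearest vertex to the true root is at distance $\eps/(2\rho)$.
\end{proof}

\section{Future Directions}\label{sec:future}

Our results exchange density for precision. Far fewer points are needed than in \cite{BTW}, but the embedding must be random and the noise must be inverse polynomial in $m$, or smaller when $\varphi$ is unbounded. We have not tried to optimise the exponents. Three questions remain.

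\begin{enumerate}
\item Can a $4$-regular graph in $\R^3$ be recovered from one point per edge in polynomial time? Theorem \ref{thm:fast} is informative only above $m^{4/3}$ edges, and a graph of large girth contains no copy of $H$.
\item Is the bound on the ratio of degrees necessary? Our proof uses it to limit the number of frames and the dependence between the $\gamma_i$. For $n\geq4$, counting parameters also leaves room for graphs of minimum degree three.
\item What happens for faces of different dimensions, or for curved faces of bounded algebraic degree? The counting in Proposition \ref{prop:count} relies mainly on a polynomial parametrisation, but the patches and Lemma \ref{lem:label} use linearity and purity.
\end{enumerate}

\end{document}
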